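# Excluded Minors for Cooperative Facility Location Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The customers in a facility location problem wish to share its cost so that no coalition pays more than it would on its own. Goemans and Skutella proved that this is possible exactly when a canonical linear programming relaxation has no integrality gap. Their theorem does not say which structure in an instance produces a gap, or how large the gap can be.

For the uncapacitated problem with arbitrary nonnegative costs, we prove a quantitative and combinatorial version of their criterion. We define minors of the customers' preferences and let $D$ be the order of a largest complete minor. If $D\le2$, the core is non-empty. In general, a fair allocation recovers an $\Omega(1/D)$ fraction of the cost, while some minor carries a game in which at most $4/(D+2)$ can be recovered. For games on a network with connected market areas, this determines the worst-case fraction of every network up to an absolute constant. Over all $K_h$-minor-free networks that fraction is $\Theta(1/h)$. For treewidth $w\ge2$ we show that it lies between $1/w$ and $1/(w-1)$.

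**Keywords:** facility location, cooperative games, core, integrality gap, minors, randomized rounding.

## 1 Introduction

A set $N$ of customers is to be served from a set $F$ of candidate facilities. It costs $f_i\ge0$ to open facility $i$, and $c_{ij}\ge0$ to serve customer $j$ from it. Throughout this paper the problem is *uncapacitated*: an open facility may serve any set of customers. For $S\subseteq N$, let $\mathrm{OPT}(S)$ be the least cost of serving $S$, and write $\mathrm{OPT}=\mathrm{OPT}(N)$.

An allocation $v\in\mathbb R^N$ is *fair* if $\sum_{j\in S}v_j\le\mathrm{OPT}(S)$ for every coalition $S$. Let $\mathrm{FAIR}$ be the largest total payment in a fair allocation. We call $\mathrm{OPT}/\mathrm{FAIR}$ the *ratio* of the game, reading $0/0$ as $1$. The core is non-empty exactly when the ratio is $1$. For example, take three facilities of unit cost and, for each pair of them, a customer who can use that pair for free and finds the third facility too expensive. Then $\mathrm{OPT}=2$ and $\mathrm{FAIR}=3/2$.

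The main theorem of Goemans and Skutella [10] identifies $\mathrm{FAIR}$ with the value of a linear programming relaxation. For the uncapacitated problem this goes back to Kolen [14], and Caprara and Letchford [4] extended the approach to other games. The ratio is therefore an integrality gap, but the theorem gives no means of bounding it. For metric costs its supremum is now known to be $1.463\ldots$. This was shown by Hajiaghayi, Mahdian and Mirrokni [12], building on [20] and matching the examples of Guha and Khuller [11]. Without the triangle inequality the ratio can grow logarithmically, although it is $1$ on a tree whenever each customer's cost is a nondecreasing function of distance [24, 14, 10].

In Section 2 we state a criterion that applies to all connection costs. It rests on one operation: a facility closes, and some of its direct rivals take over its site. Repeating this operation produces *minors*. Our main result, Theorem 2.2, says that the worst ratio over all minors is $1$ precisely when the preferences of the example above do not occur as a minor. It also says that the worst ratio is always within an absolute constant factor of the order of a largest complete minor. Thus one family of obstructions accounts for every large gap. Some restriction on capacities is unavoidable here, since [10, Section 2] gives a capacitated game with two facilities and $\mathrm{FAIR}=0<\mathrm{OPT}$.

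The upper bound is proved in Section 3. That set systems with few small traces have small weighted integrality gaps is the idea behind the quasi-uniform sampling of Varadarajan [25] and Chan et al. [5]. We need the dependence on all parameters, so we give a direct rounding argument. The main work is to turn an abundance of small traces into a large complete minor.

Section 4 treats networks on which market areas are connected. This model is in the spirit of Gimadi's model on trees [9], and includes all nondecreasing functions of shortest-path distances. The closest earlier results concern hitting balls in graphs. Bousquet et al. [1] proved a gap bound exponential in $h$ for $K_h$-minor-free graphs with unit opening costs. Browne and Chang [3] obtained a constant factor for weighted distance-$r$ domination in planar graphs. We obtain $O(h)$ for arbitrary opening costs. A different rounding gives ratio at most $w$ on networks of treewidth $w$, and the theorem on trees is its case $w=1$. Meir et al. [19] proved a treewidth bound for a different model, in which a network restricts the coalitions of a profit game.

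In Section 5 we show that the linear dependence on $h$ is optimal and that the treewidth bound is within one of the truth.

## 2 Linear programming formulations and minors

Write $f(y)=\sum_i f_iy_i$ and $c(x)=\sum_{i,j}c_{ij}x_{ij}$. For $T\subseteq F$ write $f(T)=\sum_{i\in T}f_i$ and $y(T)=\sum_{i\in T}y_i$. The relaxation is

$$
\text{(LP)}\qquad \min\Big\{f(y)+c(x)\ :\ \sum_{i\in F}x_{ij}=1\ \ (j\in N),\quad 0\le x_{ij}\le y_i\ \ (i\in F,\ j\in N)\Big\}.
$$

**Theorem 2.1** ([10, Theorem 2.1], [14]). *The value of (LP) equals $\mathrm{FAIR}$. Optimal dual multipliers of the equations form a fair allocation of this value.*

In particular, the fair allocations promised below can be computed in polynomial time.

A *preference family* on $F$ is a family $\mathcal B$ of subsets of $F$ that contains $\emptyset$, $F$ and all singletons. A game *belongs to* $\mathcal B$ if every set

$$B_j(t)=\{i\in F: c_{ij}\le t\}$$

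is a member of $\mathcal B$. Every game belongs to a smallest such family, which depends only on how its customers rank the facilities. Two facilities $i\ne z$ are *rivals* if $\{i,z\}\in\mathcal B$.

Let $|F|\ge2$, and let $L$ be a set of rivals of $i$. To *dissolve $i$ among $L$* is to remove $i$ from $F$ and to replace each member $B\ni i$ by $(B\setminus\{i\})\cup L$. In terms of costs, $c_{zj}$ becomes $\min\{c_{zj},c_{ij}\}$ for all $z\in L$. If $L=\emptyset$, we say that $i$ is *deleted*. A *minor* of $\mathcal B$ is a family obtained by a sequence of dissolutions, possibly none. It is again a preference family. (This notion differs from that of a clutter minor.)

The *complete family of order $D$* consists of all subsets of a set of $D$ facilities. Let $D(\mathcal B)$ be the largest order of a complete minor of $\mathcal B$.

**Theorem 2.2.** *There is an absolute constant $\gamma$ such that the following holds for every preference family $\mathcal B$, with $D=D(\mathcal B)$.*

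*i) If $D\le2$, every uncapacitated game belonging to $\mathcal B$ has a non-empty core.*

*ii) For every uncapacitated game belonging to $\mathcal B$ and every feasible solution $(x,y)$ of (LP),*
$$\mathrm{OPT}\le c(x)+\gamma D\,f(y).$$
*In particular, a fair allocation recovers at least $\mathrm{OPT}/(\gamma D)$.*

*iii) Some game belonging to a minor of $\mathcal B$ has ratio at least $(D+2)/4$.*

Passing to a minor cannot increase $D$. Hence the supremum of the ratio over all games belonging to minors of $\mathcal B$ is $1$ if and only if $D\le2$, and it is $\Theta(D)$ in general. Since $2^D\le|\mathcal B|$, part ii) also recovers a logarithmic bound for arbitrary games. Deletions alone would not suffice for the theorem: they detect only the VC-dimension, which does not bound the gap [15]. We make no attempt to optimize $\gamma$.

For $Y\subseteq F$, let $\mathcal B|_Y=\{B\cap Y:B\in\mathcal B\}$. The *rivalry graph* $\Gamma(Y)$ has vertex set $Y$, and its edges are the two-element members of $\mathcal B|_Y$.

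**Lemma 2.3.** *Let $W_1,\dots,W_t$ be disjoint non-empty subsets of $Y$, each connected in $\Gamma(Y)$. Then $\mathcal B$ has a minor with facilities $z_1,\dots,z_t$, where $z_r\in W_r$, in which $z_r$ and $z_s$ are rivals whenever $\Gamma(Y)$ has an edge between $W_r$ and $W_s$. Every member of $\mathcal B|_Y$ that is a union of one-element sets $W_r$ remains a member.*

*Proof.* Delete all facilities outside the sets $W_r$. In a spanning tree of each $W_r$, repeatedly dissolve a leaf into its neighbor. When $i$ is dissolved into $z$, a pair $\{i,i'\}$ becomes $\{z,i'\}$, and members avoiding $i$ are unchanged. □

As in [14], we rewrite the problem as a covering problem with penalties. Let $M=\max_i f_i+\max_{i,j}c_{ij}$. For $B\in\mathcal B$, let $\pi_B$ be the sum, over all customers $j$, of the measure of $\{t\in[0,M]:B_j(t)=B\}$. For $T\subseteq F$ and $y\ge0$ put

$$P(T,y)=\sum_{B\in\mathcal B:\ B\cap T=\emptyset}\pi_B\,(1-y(B))^+ .$$

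If $T\ne\emptyset$, then $P(T,0)=\sum_j\min_{i\in T}c_{ij}$. Also, $P(\emptyset,0)=|N|M\ge\mathrm{OPT}$. A feasible $(x,y)$ satisfies $(1-y(B_j(t)))^+\le\sum_{i:c_{ij}>t}x_{ij}$, and we may integrate this over $t$. These observations give

$$\mathrm{OPT}=\min_{T\subseteq F}\big(f(T)+P(T,0)\big),\qquad P(\emptyset,y)\le c(x).\tag{1}$$

*Proof of Theorem 2.2, parts i) and iii).* If some $\Gamma(Y)$ contains a cycle, Lemma 2.3 gives a minor with three facilities, any two of which are rivals. This minor is complete. Hence for $D\le2$ all rivalry graphs are forests.

The incidence matrix of $\mathcal B$ then has no square submatrix of odd order with exactly two ones in each row and column. In other words it is balanced, and it stays balanced when an identity matrix is appended. Covering polyhedra of balanced matrices are integral [8]. Therefore

$$\min\Big\{f(y)+\sum_B\pi_Bs_B\ :\ y(B)+s_B\ge1\ \ (B\in\mathcal B),\quad y,s\ge0\Big\}$$

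has an integral optimum. By (1) and Theorem 2.1, $\mathrm{OPT}=\mathrm{FAIR}$. This is the argument used for trees in [14].

For iii), take the complete family of order $D$ with unit opening costs, and let $k=\lceil D/2\rceil$. For each $k$-subset introduce a customer with cost $0$ on that subset and cost $D$ elsewhere. Then $\mathrm{OPT}=D-k+1$, while $y\equiv1/k$ gives $\mathrm{FAIR}\le D/k$. The ratio is at least $k(D-k+1)/D\ge(D+2)/4$. □

## 3 Rounding in the absence of large complete minors

We prove part ii) of Theorem 2.2 in three steps. The first rounds a fractional solution when small traces are rare.

**Lemma 3.1.** *Let $0<p<1$ and $\tau,\Phi>0$. Suppose that*

$$\sum_{\emptyset\ne S\in\mathcal B|_Y}p^{|S|}\le\Phi\,|Y|\quad\text{for all }Y\subseteq F,\qquad q:=\frac{\tau\Phi}{e^{p\tau}-1}<1 .$$

*Then $\mathrm{OPT}\le c(x)+\frac{\tau}{1-q}f(y)$ for every game belonging to $\mathcal B$ and every feasible $(x,y)$.*

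*Proof.* Put $\alpha=\tau/(1-q)$ and $\lambda=p\tau$. Choose $T\subseteq F$ and $y\ge0$ minimizing

$$\Psi(T,y)=f(T)+\alpha f(y)+P(T,y),$$

with $|T|$ as large as possible. The minimum exists because it is a linear program for each $T$. We may assume that $y$ vanishes on $T$. We show that $y=0$. Then the minimum is $\mathrm{OPT}$, and the lemma follows from (1).

Let $R$ contain each $i$ independently with probability $1-e^{-\tau y_i}$. Call a non-empty subset $S$ of the support of $y$ *exposed* if $S\subseteq B$ for some $B\in\mathcal B$ with $B\cap R=\emptyset$. Put

$$\omega(S)=\prod_{i\in S}(e^{\lambda y_i}-1).$$

Define $y'$ by letting each exposed $S$ contribute $\omega(S)/(e^\lambda-1)$ to one cheapest facility of $S$.

We first bound the penalties. Let $g(s)=(e^{\lambda s}-1)/(e^\lambda-1)$, and consider $B\in\mathcal B$ with $y(B)=s$. The event $B\cap R=\emptyset$ has probability $e^{-\tau s}$. In that event, summing over the non-empty subsets of $B$ gives $y'(B)\ge g(s)$. If $s\ge1$, no penalty remains. If $s<1$, convexity of $g$ gives

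$$e^{-\tau s}(1-g(s))\le e^{-\lambda s}(1-g(s))=g(1-s)\le1-s .$$

Hence $\mathrm E\,P(T\cup R,y')\le P(T,y)$.

Next we bound the opening costs. For fixed $S$, the map $R\mapsto R\cup S$ is a bijection from the outcomes in which $S$ is exposed to those in which $S\in\mathcal B|_R$. It multiplies probabilities by $\prod_{i\in S}(e^{\tau y_i}-1)$. Since $e^{\lambda y_i}-1\le p(e^{\tau y_i}-1)$, we get

$$\omega(S)\Pr[S\text{ is exposed}]\le p^{|S|}\Pr[S\in\mathcal B|_R].$$

Applying the hypothesis to $Y=\{i\in R:f_i>\theta\}$ and integrating over $\theta\ge0$ yields

$$\sum_{\emptyset\ne S\in\mathcal B|_R}p^{|S|}\min_{i\in S}f_i\le\Phi f(R).$$

As $\mathrm E f(R)\le\tau f(y)$, it follows that $\mathrm E f(y')\le qf(y)$.

Since $\tau+\alpha q=\alpha$, we have shown that $\mathrm E\,\Psi(T\cup R,y')\le\Psi(T,y)$. Thus every outcome of positive probability is again a minimizer. If $y\ne0$, one such outcome enlarges $T$, a contradiction. □

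Call $Z\subseteq Y$ *free in $Y$* if every subset of $Z$ belongs to $\mathcal B|_Y$. Free sets are cliques of $\Gamma(Y)$, and their subsets are free. The second step reduces counting traces to counting free sets. It combines sampling in the manner of Clarkson and Shor [7] with Pajor's lemma [21]: a family $\mathcal H$ shatters at least $|\mathcal H|$ sets, where $Z$ is *shattered* if $\mathcal H|_Z$ contains all subsets of $Z$.

**Lemma 3.2.** *Let $0<p<1$, and let $Y'$ contain each element of $Y$ independently with probability $1-p$. Then*

$$\sum_{\emptyset\ne S\in\mathcal B|_Y}p^{|S|}\le\mathrm E\sum_{\emptyset\ne Z\text{ free in }Y'}\Big(\frac p{1-p}\Big)^{|Z|}.$$

*Proof.* Let $\mathcal H$ consist of the members of $\mathcal B|_Y$ that avoid $Y'$. The left side is $\mathrm E(|\mathcal H|-1)$. By Pajor's lemma, $\mathcal H$ shatters at least $|\mathcal H|-1$ non-empty sets $Z$. Each of them avoids $Y'$ and is free in $Y'\cup Z$. For fixed $Z$, the map $Y'\mapsto Y'\cup Z$ shows that

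$$\Pr[Z\cap Y'=\emptyset,\ Z\text{ is free in }Y'\cup Z]=\Big(\frac p{1-p}\Big)^{|Z|}\Pr[Z\subseteq Y',\ Z\text{ is free in }Y'].$$

Summing over $Z$ proves the lemma. □

The third step is the structural one. All constants hidden in its $O$-notation are absolute.

**Lemma 3.3.** *With $D=D(\mathcal B)$, at most $2^{O(D)}|Y|$ non-empty sets are free in $Y$.*

*Proof.* Write $\Gamma=\Gamma(Y)$. For $V\subseteq Y$, let $\Sigma[V]$ be the family of subsets of $V$ that are free in $Y$.

The graph $\Gamma$ has no $K_t$ minor for $t=2^{D+1}+D+1$. Otherwise Lemma 2.3 gives $t$ mutual rivals. Keep $D+1$ of them, and index the others as $i_I$, where $I$ ranges over the subsets of the kept facilities. Dissolving each $i_I$ among $I$ turns the singleton $\{i_I\}$ into $I$. This produces a complete minor of order $D+1$, which is impossible.

Graphs without a $K_t$ minor have average degree $O(t\sqrt{\log t})$ [16, 23]. So $Y$ can be ordered in such a way that every vertex has at most $2^{O(D)}$ later neighbors. A non-empty free set consists of its first vertex and a free set of later neighbors of that vertex. It therefore suffices to prove $|\Sigma[V_0]|\le2^{O(D)}$ whenever $|V_0|\le2^{O(D)}$.

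Put $m=200D$ and

$$\varphi(s)=(s+1)^{10}\,2^{\min\{\sqrt s,\,m\}}.$$

Choose $V\subseteq V_0$ maximizing $|\Sigma[V]|/\varphi(|V|)$, and let $n=|V|$. This is a variant of Mader's way of finding highly connected subgraphs [17]. Since $\varphi(|V_0|)\le2^{O(D)}$, it suffices to show that $|\Sigma[V]|\le2^{O(D)}$. Let $\gamma_0$ be a sufficiently large absolute constant. If $n\le\gamma_0m$, the bound $2^n$ suffices, so assume $n>\gamma_0m$.

We use two claims, whose proofs follow the present one.

**Claim 1.** *The graph $\Gamma[V]$ has $2m$ disjoint connected dominating sets.*

**Claim 2.** *Let $\mathcal A$ be a family that is closed under taking subsets, with $|\mathcal A|\ge2^{64(m+1)}$. Then its elements $i$ can be given labels $L_i\subseteq\{1,\dots,m\}$ such that at least $2^{m/10}/5$ different sets have the form $\bigcup_{i\in S}L_i$ with $S\in\mathcal A$.*

Let $U_1$ be the union of the first $m$ sets from Claim 1, and $U_2$ the union of the others. Splitting each free set into its parts outside and inside $U_1$ gives

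$$|\Sigma[V]|\le|\Sigma[V\setminus U_1]|\cdot|\Sigma[V\setminus U_2]|.$$

By symmetry we may assume that $\mathcal A=\Sigma[V\setminus U_1]$ has at least $|\Sigma[V]|^{1/2}$ members.

Apply Lemma 2.3 to the first $m$ dominating sets and the singletons of $V\setminus U_1$. The dominating sets become facilities $z_1,\dots,z_m$. Each $i\in V\setminus U_1$ is a rival of all of them, and the members of $\mathcal A$ survive.

Suppose that $|\mathcal A|\ge2^{64(m+1)}$. Dissolve each $i\in V\setminus U_1$ among $\{z_r:r\in L_i\}$, using the labels from Claim 2. The resulting minor has $m$ facilities and at least

$$2^{20D}/5>(200e)^D=(em/D)^D$$

members. By Sauer's lemma [22], a family on $m$ points with more than $(em/D)^D$ members shatters a set of size $D+1$. Deleting the other facilities leaves a complete minor of order $D+1$, a contradiction. Hence $|\Sigma[V]|\le2^{128(m+1)}$. □

*Proof of Claim 1.* The choice of $V$ gives

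$$|\Sigma[U]|\le|\Sigma[V]|\,\varphi(|U|)/\varphi(n)\qquad\text{for all }U\subseteq V.\tag{2}$$

Let $i$ have degree $d$ in $\Gamma[V]$. A member of $\Sigma[V]$ either avoids $i$, or consists of $i$ and a free set of its neighbors. By (2), $\varphi(n)\le\varphi(n-1)+\varphi(d)$. Since $\varphi(n-1)\le\frac n{n+1}\varphi(n)$, we obtain $\varphi(d)\ge\varphi(n)/(n+1)$. Both factors of $\varphi$ are nondecreasing, so

$$d+1\ge n^{0.9},\qquad\text{and}\qquad n-d\le2\sqrt n\,\log_2(n+1)\le n^{0.6}\quad\text{if }n\le m^2 .$$

Here and below we use that $n>\gamma_0$ is large. We find the dominating sets one at a time. Let $U$ be the union of those already found.

Suppose first that $n\le m^2$. We find sets of size at most $5$, so $|U|\le10m\le n/2$. Three independent uniform vertices of $V\setminus U$ fail to dominate a given vertex with probability at most $(2n^{-0.4})^3<1/n$. Hence some three vertices of $V\setminus U$ dominate $V$. Any two vertices have a common neighbor outside $U$, so two further vertices make the set connected.

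Now suppose that $n>m^2$. We find sets of size at most $n^{0.2}$, so $|U|\le2n^{0.7}\le n^{0.9}/2$. We first show that $\Gamma[V\setminus U]$ is connected. Otherwise let $A$ be a smallest component, and put $a=|A|$. The degree bound gives $a\ge|U|$, and we also have $2a+|U|\le n$. Every clique lies in $A\cup U$ or in $V\setminus A$. Put $s=a/(n+1)$ and $\beta=(a+|U|+1)/(n+1)$, so that $\beta\le\min\{3s,3/4\}$. Then (2) gives the contradiction

$$1\le\frac{\varphi(a+|U|)+\varphi(n-a)}{\varphi(n)}\le\beta^{10}+(1-s)^{10}\le3s\,(3/4)^9+1-s<1 .$$

Every closed neighborhood has at least $n^{0.9}/2$ vertices outside $U$. Therefore $\lceil2n^{0.1}\ln n\rceil+1$ random vertices of $V\setminus U$ dominate $V$ with positive probability. In a connected graph, a dominating set can be made connected by at most tripling its size, because two added vertices always suffice to join two of its components. Doing this in $\Gamma[V\setminus U]$ gives a set of size at most $n^{0.2}$. □

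*Proof of Claim 2.* Independently for each element $i$, choose $\kappa_i\ge0$ with $\Pr[\kappa_i=k]=2^{-k-1}$. Make $\kappa_i$ independent uniform draws from $\{1,\dots,m\}$, and let $L_i$ be the set of values drawn.

Fix $I\subseteq\{1,\dots,m\}$ with $|I|=m/2$. Put $\xi_i=\kappa_i$ if $L_i\subseteq I$, and $\xi_i=0$ otherwise. The $\xi_i$ are independent, and $\Pr[\xi_i=k]=4^{-k}/2$ for $k\ge1$. Let $X(\mathcal A)=\max_{S\in\mathcal A}\sum_{i\in S}\xi_i$. With $\varepsilon=1/64$, we show that

$$\mathrm E\,2^{-X(\mathcal A)}\le|\mathcal A|^{-\varepsilon}\tag{3}$$

for every non-empty family $\mathcal A$ closed under taking subsets. The induction is modeled on the perturbation bound of Hazan and Jaakkola [13].

The case $\mathcal A=\{\emptyset\}$ is clear. Otherwise pick an element $i$ that occurs in $\mathcal A$. Let $\mathcal A_0$ consist of the members avoiding $i$, and let $\mathcal A_1=\{S\setminus\{i\}:i\in S\in\mathcal A\}$. Then $r=|\mathcal A_0|/|\mathcal A_1|\ge1$ and $X(\mathcal A)=\max\{X(\mathcal A_0),\,\xi_i+X(\mathcal A_1)\}$. Conditioning on $\xi_i$ and using induction gives

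$$\mathrm E\,2^{-X(\mathcal A)}\le|\mathcal A_0|^{-\varepsilon}\;\mathrm E\min\{1,\,2^{-\xi_i}r^{\varepsilon}\}.$$

The event $\xi_i=\lceil\varepsilon\log_2r\rceil+1$ has probability at least $r^{-2\varepsilon}/32\ge1/(32r)$. In that event the minimum is at most $1/2$. So the last expectation is at most $1-\varepsilon/r\le(1+1/r)^{-\varepsilon}$, which proves (3).

For the family in the claim, (3) and Markov's inequality give $\Pr[X(\mathcal A)\ge m]\ge1/2$. Condition on values of $\xi$ for which this event occurs, and take a maximizing set $S$ on which all $\xi_i$ are positive. The labels of $S$ consist of at least $m$ independent uniform draws from $I$. Their union thus has expected size at least $(1-e^{-2})m/2\ge2m/5$. Unconditionally, the largest union contained in $I$ has expected size at least $m/5$.

Now average over $I$, and fix labels for which this size is at least $m/5$ on average. It never exceeds $m/2$. Hence at least one fifth of the sets $I$ contain a union of size at least $m/10$. A single such union lies in at most a fraction $2^{-m/10}$ of the sets $I$, and the claim follows. □

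*Proof of Theorem 2.2, part ii).* By Lemmas 3.2 and 3.3, the first hypothesis of Lemma 3.1 holds with $p=1/2$ and $\Phi=2^a$, for some $a=O(D)$ with $a\ge4$. Take $\tau=4a$. Then $q=4a\,2^a/(e^{2a}-1)\le1/2$, so $\mathrm{OPT}\le c(x)+8a\,f(y)$. The statement about fair allocations follows from Theorem 2.1. □

## 4 On the existence of approximate core elements

Let $G$ be a finite connected graph. Suppose that each vertex ranks the facilities in a linear order. For $i\in Y\subseteq F$, the *market area* $A(i,Y)$ is the set of vertices whose first choice in $Y$ is $i$. We call these orders a *profile* on $G$ if all market areas are non-empty and connected. The initial segments of the orders then form a preference family. A *game on $G$* is an uncapacitated game belonging to the family of some profile on $G$.

The main examples are *distance games*. Here facilities and customers occupy vertices, edges have positive lengths, and $c_{ij}$ is a nondecreasing function, depending on $j$, of the distance between $i$ and $j$. We may keep only a cheapest facility at each vertex. Rank the facilities by distance, breaking ties by a fixed numbering. All vertices on a shortest path from $u$ to its first choice make the same choice as $u$, so these orders form a profile.

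### 4.1 Facility location on a general network

The first half of the next lemma is the familiar contraction of Voronoi cells; compare [6, 2, 3].

**Lemma 4.1.** *For the family $\mathcal B$ of a profile on $G$, every rivalry graph is a graph minor of $G$. Moreover, every minor of $\mathcal B$ is contained in the family of a profile on $G$.*

*Proof.* Suppose that a vertex $u$ ranks $i$ first and $z$ second, and let $Y\supseteq\{i,z\}$. The connected set $A(z,Y\setminus\{i\})$ lies in $A(i,Y)\cup A(z,Y)$ and meets both parts. Hence $A(i,Y)$ and $A(z,Y)$ are adjacent. Restricting the orders to $Y$ again gives a profile, so contracting its market areas proves the first statement.

Now dissolve $i$ among $L$. In each order, remove $i$ and move into its place, in a fixed order, the members of $L$ that came after it. Initial segments are transformed as the dissolution prescribes. Consider $Y\subseteq F\setminus\{i\}$. If $Y\cap L=\emptyset$, its market areas do not change. Otherwise let $z$ be the first member of $Y\cap L$ in the fixed order. The new areas are the old areas for $Y\cup\{i\}$, with the area of $i$ added to that of $z$. These two areas are adjacent, so the new orders form a profile. Induction completes the proof. □

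Let $\rho(G)$ be the supremum of the ratio over all games on $G$. Let $D(G)$ be the largest order of a complete family that is the family of a profile on $G$.

**Theorem 4.2.** *Every connected graph $G$ satisfies*

$$\frac{D(G)+2}{4}\le\rho(G)\le\gamma D(G).$$

*If $G$ has no $K_h$ minor, then $\rho(G)\le\gamma(h-1)$. Moreover, $\rho(G)=1$ if and only if $G$ is a tree.*

*Proof.* By Lemma 4.1, the family of any profile satisfies $D(\mathcal B)\le D(G)$. The two bounds now follow from Theorem 2.2 ii) and the game constructed for iii).

A complete family of order $D$ has rivalry graph $K_D$. Hence $D(G)\le h-1$ if $G$ has no $K_h$ minor. For a tree this gives $D(G)\le2$, and Theorem 2.2 i) applies. If $G$ has a cycle, partition it into three connected, pairwise adjacent parts, and give them the orders $123$, $231$ and $312$. This profile shows that $D(G)\ge3$. □

The lower bound for an individual graph uses general profiles. For the class of all $K_h$-minor-free graphs, Section 5 gives a linear lower bound already among distance games.

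Theorem 4.2 also sharpens the main result of [1]. Their Theorem 4 states that, for a set of balls in a $K_h$-minor-free graph, the fractional transversal number is $O(h\sqrt{\log h})$ times the maximum number of disjoint balls. Take unit opening costs and one customer per ball. Theorem 4.2 then shows that the transversal number is $O(h^2\sqrt{\log h})$ times that maximum. The factor in [1] is exponential in $h$.

### 4.2 Facility location in the plane

For planar rivalry graphs, Lemma 3.3 can be replaced by a direct count.

**Corollary 4.3.** *The ratio is less than $13$ for every game on a planar network. The same holds for uncapacitated games in the Euclidean plane in which each customer's cost is a nondecreasing function of distance.*

*Proof.* All rivalry graphs are planar. In the first case this follows from Lemma 4.1. In the second case, after removing duplicate sites, they are subgraphs of Delaunay graphs.

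A planar graph on $n$ vertices has at most $3n$ edges, $3n$ triangles and $n$ copies of $K_4$, and no larger clique [27]. With $r=p/(1-p)$, Lemma 3.2 therefore allows

$$\Phi=(1-p)(r+3r^2+3r^3+r^4)=p/(1-p)^3 .$$

For $p=0.7$ and $\tau=11$ we get $q<0.13$ and $\tau/(1-q)<13$ in Lemma 3.1. □

### 4.3 Facility location on a network of small treewidth

Say that a game on $G$ has *width at most $w$* if, for a profile to which it belongs, $G$ has a tree decomposition with the following property. For every non-empty $Y\subseteq F$, each bag meets at most $w+1$ market areas of $Y$. Every game on a graph of treewidth $w$ has width at most $w$.

**Theorem 4.4.** *Let $w\ge1$ be an integer. Every game of width at most $w$ satisfies*

$$\mathrm{OPT}\le c(x)+w\,f(y)$$

*for all feasible $(x,y)$. In particular, a fair allocation recovers at least $\mathrm{OPT}/w$.*

For $w=1$ this contains Theorem 4.5 of [10]. Our proof starts from a signed measure on sets of facilities that is a probability distribution as seen from any one bag. The representation of $(1-s)^w$ by a random point of a simplex is the one underlying Archimedean copulas [18]. The gluing of bags is the standard junction-tree construction [26].

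*Proof.* Put $\psi(s)=((1-s)^+)^w$. By Möbius inversion there are unique real numbers $\mu(T)$, $T\subseteq F$, such that

$$\sum_{T:\ T\cap U=\emptyset}\mu(T)=\psi(y(U))\qquad\text{for all }U\subseteq F.\tag{4}$$

They sum to $1$, and $\mu(\emptyset)=0$ because $y(F)\ge1$. For a vertex set $X$, each non-empty $T$ induces a map $X\to F$ that sends every vertex to its first choice in $T$. Let $\mu_X(a)$ be the sum of $\mu(T)$ over the sets $T$ inducing the map $a$.

We show that $\mu_X\ge0$ when $X$ is a non-empty bag. Consider a map $a$ induced by some set. Its image is a set $\{i_1,\dots,i_k\}$ with $k\le w+1$. Let $U$ consist of the facilities that some $u\in X$ prefers to $a(u)$. Then $U$ is disjoint from $a(X)$, and $T$ induces $a$ exactly when it contains $a(X)$ and avoids $U$. By (4) and inclusion–exclusion,

$$\mu_X(a)=\sum_{J\subseteq a(X)}(-1)^{|J|}\,\psi\big(y(U)+y(J)\big).$$

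Let $(\eta_1,\dots,\eta_{w+1})$ be uniform on the simplex $\{\eta\ge0:\sum_r\eta_r=1\}$. For $s_1,\dots,s_{w+1}\ge0$, we have $\Pr[\eta_r\ge s_r\text{ for all }r]=\psi(\sum_rs_r)$. A second application of inclusion–exclusion gives

$$\mu_X(a)=\Pr\big[\,y(U)\le\eta_1<y(U)+y_{i_1},\ \ \eta_r<y_{i_r}\text{ for }2\le r\le k\,\big]\ge0 .$$

The distributions $\mu_X$ agree on intersections of bags, since they all come from $\mu$. Root the decomposition and sample a map on the root bag. Extend it to each further bag conditionally on the intersection with the parent bag. This gives a random map $a:V(G)\to F$ whose restriction to each bag $X$ has distribution $\mu_X$. We open the set $T^*=a(V(G))$.

For each facility $i$, fix a vertex $u_i$ that ranks $i$ first in $F$.

**Claim 3.** *If $i\in T^*$, then $a(u_i)=i$.*

Granting the claim, (4) gives

$$\Pr[i\in T^*]=\sum_{T\ni i}\mu(T)=1-\psi(y_i)\le wy_i .$$

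If $B$ is an initial segment of the order at $u$, then

$$\Pr[B\cap T^*=\emptyset]\le\Pr[a(u)\notin B]=\psi(y(B))\le(1-y(B))^+ .$$

Thus $\mathrm E\,[f(T^*)+P(T^*,0)]\le wf(y)+P(\emptyset,y)$, and (1) completes the proof. □

*Proof of Claim 3.* Let $Q(u)$ be the set of facilities that $u$ prefers to $i$. Suppose that $uu'$ is an edge with $a(u)=i$ and $Q(u')\subseteq Q(u)$. On a bag containing this edge, $a$ is induced by some set $T$. That set contains $i$ and avoids $Q(u)$, so $a(u')=i$.

Among the vertices mapped to $i$, choose $u$ with $|Q(u)|$ smallest. The set

$$\{u':Q(u')\subseteq Q(u)\}=A(i,F\setminus Q(u))$$

is connected and contains $u_i$. Follow a path from $u$ to $u_i$ inside it. By the previous paragraph and the choice of $u$, each successive vertex $u'$ has $a(u')=i$ and $Q(u')=Q(u)$. In particular, $a(u_i)=i$. □

## 5 On the tightness of the bounds

The constant in Theorem 4.4 is best possible for every $w$.

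**Theorem 5.1.** *For every integer $w\ge1$ there are distance games of width at most $w$, on graphs of treewidth at most $w+1$, whose ratios are arbitrarily close to $w$.*

*Proof.* Fix integers $n>k\ge1$, and consider words over the alphabet $\{1,\dots,w\}$.

*The network.* Start with $w$ vertices, the *initial hubs*. Process the words $s$ of length less than $n$ one at a time, in order of nondecreasing length. In the stage for $s$, add a facility $i_s$ of opening cost $w^{-|s|}$ and a hub $h_{sa}$ for each letter $a$. Join $h_{sa}$ to $i_s$ and to $H_a(s)$. Here $H_a(s)$ is the hub indexed by the longest prefix of $s$ ending in $a$, or the $a$-th initial hub if there is no such prefix. All edges of this stage receive the same length $\ell_s$, chosen larger than the total length of all earlier edges. The graph is connected after every stage.

For a word $s$ of length at most $n$, let *chain $a$ of $s$* list the facilities $i_{s'}$ for which $s'a$ is a prefix of $s$, with the longest $s'$ first. Suppose that this chain begins with $i_{s_1},\dots,i_{s_r}$. We claim that these are exactly the facilities within distance $\ell_{s_1}+\dots+\ell_{s_r}$ of $H_a(s)$. Indeed, at each hub along the chain, the remaining distance permits only the two edges created with that hub. After the edge to a facility, too little remains to leave it. After $r$ edges from hub to hub, nothing remains.

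Introduce a customer for every word $s$ of length at most $n$ and every tuple of nonnegative integers $(k_1,\dots,k_w)$ with sum $k$, where $k_a$ is at most the length of chain $a$ of $s$. Let $\Lambda$ exceed twice the total edge length so far. Place the customer at a new vertex. For each $a$ with $k_a>0$, join it to $H_a(s)$ by an edge whose length is $\Lambda$ minus the radius just found for $r=k_a$. The facilities within distance $\Lambda$ of the customer are then exactly the first $k_a$ of chain $a$, for $a=1,\dots,w$. Its cost is $0$ for these facilities and $n+1$ for all others.

*The width.* Write $H(s)=\{H_1(s),\dots,H_w(s)\}$. In the tree of words, give $s$ the bag $H(s)$, together with $i_s$ if $|s|<n$. Between $s$ and $sa$, insert the bag $H(s)\cup\{i_s,h_{sa}\}$. For each customer of $s$, attach a bag consisting of $H(s)$ and that customer. This is a tree decomposition. The inserted bags have $w+2$ vertices, and all others have at most $w+1$.

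Consider an inserted bag and a non-empty set $Y$ of facilities. If all facilities of $Y$ were created after stage $s$, the whole bag chooses the earliest of them, by the choice of lengths. Otherwise a shortest path from $h_{sa}$ to its first choice uses no later edge. It therefore passes through $i_s$ or $H_a(s)$, which makes the same choice. In both cases the bag meets at most $w+1$ market areas.

*The ratio.* All facilities together cost $n$. The solution $y\equiv1/k$ gives $\mathrm{FAIR}\le n/k$, and an optimal set $T$ of facilities serves every customer at cost $0$.

Generate a uniformly random word of length $n$, one letter at a time. After $t$ letters, count the facilities that precede the first member of $T$ in each chain, counting the whole chain if it has none. Let $Z_t$ be the sum of these $w$ counts. Since every customer is served at cost $0$, we always have $Z_t\le k-1$.

At a current word $s$, the next letter places $i_s$ at the front of a uniformly random chain. If $i_s\notin T$, the sum increases by one. If $i_s\in T$, it decreases in expectation by $Z_t/w\le(k-1)/w$. The expected number of steps of the second kind is $\sum_{i_s\in T}w^{-|s|}=\mathrm{OPT}$. Hence

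$$k-1\ge\mathrm E\,Z_n\ge n-\Big(1+\frac{k-1}{w}\Big)\mathrm{OPT},$$

and so

$$\frac{\mathrm{OPT}}{\mathrm{FAIR}}\ge\frac{wk}{w+k-1}\cdot\frac{n-k+1}{n}.$$

Letting first $n$ and then $k$ tend to infinity proves the theorem. □

A graph of treewidth at most $h-2$ has no $K_h$ minor. Together with Theorems 4.2 and 4.4, this gives the following.

**Corollary 5.2.** *The supremum of the ratio is exactly $w$ for games of width at most $w$, where $w\ge1$. It lies between $w-1$ and $w$ for games on networks of treewidth at most $w$, where $w\ge2$. It lies between $h-3$ and $\gamma(h-1)$ for games on $K_h$-minor-free networks, where $h\ge4$. All three statements also hold when restricted to distance games.*
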